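# Tight node counts for branch-and-bound on 2-norm k-hyperplane clustering with Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nodes spatial branch-and-bound (SBB) needs to prove a sizable lower bound for $k$-HC$_2$, the problem of fitting $k$ hyperplanes to $m$ points of $\mathbb R^n$ in the least-squares sense. We take $m=n^\alpha$ standard Gaussian points, with $k\ge2$ and $\alpha>1$ fixed, so that the optimum is $\Theta(m)$. Every node is bounded by a sum-of-squares relaxation of fixed, sufficiently large level.

If $\alpha<k+1$, certifying any constant fraction of the optimum takes $e^{\Theta(n)}$ nodes, even with arbitrary data-dependent convex disjunctions on the hyperplanes. If $\alpha>k+1$, then $O(\log^k n)$ nodes certify some constant fraction. For the much weaker bound $n$, and with branching on single variables, the node count is $\exp(n^{\min\{1,\,3/2-\alpha/k\}\pm o(1)})$ if $\alpha<k$ and $O(\log^k n)$ if $\alpha>k$. No complexity-theoretic assumption is used.

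## 1 Introduction

Given points $a_1,\dots,a_m\in\mathbb R^n$, the problem $k$-HC$_2$ calls for $k$ hyperplanes minimizing the total squared Euclidean distance from each point to the nearest one (Bradley & Mangasarian, 2000). Its convex relaxations are weak, as they let the normal vectors collapse to zero. Coniglio (2026) counters this within SBB by adding disjunctions derived from polyhedral norms, and compares formulations by the number of nodes they need to reach a nonzero lower bound.

A nonzero bound may still be negligible. We ask how many nodes it takes to reach a bound of a given size, if one may choose the best disjunctions and solve a strong semidefinite relaxation at every node.

**Contributions.** We answer this question for $m=n^\alpha$ Gaussian points and sum-of-squares relaxations of any fixed level $d\ge d_0(k)$. With high probability, the smallest number of nodes is as follows, where $c_0=c_0(k)>0$.

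| Bound to be proved | $1<\alpha\le k/2$ | $k/2<\alpha<k$ | $k<\alpha<k+1$ | $\alpha>k+1$ |
|---|---|---|---|---|
| $c_0\,\mathrm{OPT}$, any convex disjunctions | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ | $O(\log^k n)$ |
| $n$, branching on variables | $\exp(n^{1\pm o(1)})$ | $\exp(n^{3/2-\alpha/k\pm o(1)})$ | $O(\log^k n)$ | $O(\log^k n)$ |

Both transitions are abrupt. Below $n^{k+1}$ points, no choice of norms or branching rule improves on gridding the sphere by more than a constant in the exponent. Just below $n^k$ points, even the bound $n$ costs about $e^{\sqrt n}$ nodes of variable branching, while just above it costs polylogarithmically many.

**Previous works.** In the worst case, deciding whether the optimum is zero is NP-hard already for $k=2$ (Bentert et al., 2026). Exponential lower bounds for general disjunctions are known for integer programs with linear relaxations (Dey et al., 2023).

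The results closest to ours concern a single relaxation, without branching. Ghosh et al. (2020) show that sum-of-squares cannot refute that $n^{3/2-\varepsilon}$ Gaussian points lie on two parallel hyperplanes. Diakonikolas et al. (2024) show that, with $n^{(1-\varepsilon)r/2}$ points, it cannot refute the existence of a direction whose law is a given nondegenerate distribution matching $r-1$ Gaussian moments. Both allow the level to grow with $n$. We need a variant with exact constraints, a different law for each point, and control of products with linear inequalities, and we prove it from scratch as Proposition 1.

We borrow pseudocalibration from Barak et al. (2016), Gauss–Hermite moment matching from Diakonikolas et al. (2017), the final projection step from Ghosh et al. (2020), and the decomposition modulo leading forms from Kunisky (2020). Our upper bounds use the product of the hyperplane equations, as Vidal et al. (2005) do.

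## 2 Preliminaries

Throughout, $k\ge2$ and $\alpha>1$ are fixed and $m=\lceil n^\alpha\rceil$. The rows $a_i$ of $A\in\mathbb R^{m\times n}$ are independent standard Gaussian vectors. "W.h.p." means with probability tending to 1 as $n\to\infty$, and $\tilde O$ hides powers of $\log n$. We write $\mathrm{He}_s$ for the monic Hermite polynomials and $\zeta_1,\dots,\zeta_k$ for the zeros of $\mathrm{He}_k$.

The problem reads

$$\mathrm{OPT}=\min\Big\{\sum_{i,j}x_{ij}(a_i^\top w_j-\gamma_j)^2:\ \|w_j\|^2=1,\ \ x_{ij}^2=x_{ij},\ \ \sum_j x_{ij}=1\Big\}.\tag{1}$$

We add the box $|w_{jh}|\le1$, $|\gamma_j|\le2\sqrt n$, which w.h.p. does not change the optimum.

**Nodes.** A *node* consists of a closed convex subset $K$ of this box and a list of fixings $x_{ij}=0$ or $x_{ij}=1$. For $d\ge2$, a *level-$d$ pseudoexpectation* for the node is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ in $(w,\gamma,x)$ such that:

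- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}$ vanishes on the multiples of the equations in (1) and of the fixings;
- $\tilde{\mathbb E}[\ell_1\cdots\ell_s\,g^2]\ge0$ for all $s\ge0$, all affine functions $\ell_1,\dots,\ell_s$ that are nonnegative on $K$, and all polynomials $g$, within the degree bound.

The node's bound is the infimum of the pseudoexpected objective, or $+\infty$ if there is no pseudoexpectation. This relaxation includes McCormick envelopes and the semidefinite and reformulation-linearization constraints of that degree.

**Covers.** A *cover* is a family of nodes containing every feasible point of (1). Its bound $\mathrm{LB}_d$ is the least bound of its nodes. It is a *box cover* if every $K$ is a box. Covers may depend arbitrarily on the data.

The leaves of an SBB tree form a cover. Those of a *variable-branching tree*, which splits the range of one variable at a time, form a box cover. Every polyhedral-norm disjunction valid for (1) is a cover, and the $\infty$-norm one is a box cover. Breaking the sign and permutation symmetries saves at most a factor $2^kk!$, since symmetric nodes have equal bounds.

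**Lemma 1.** *Let $\mathcal C$ be a nonempty set of pseudoexpectations for (1) that does not depend on $A$. Let $\Phi(A)^2$ be the infimum of the objective over $\mathcal C$. Then $\Phi$ exceeds its median by more than $u$ with probability at most $e^{-u^2/2}$, and the same holds for falling short of it.*

*Proof.* The map $(r_{ij})\mapsto(\tilde{\mathbb E}\sum x_{ij}r_{ij}^2)^{1/2}$ is a seminorm on arrays of affine functions. Moreover, $\tilde{\mathbb E}\sum_jx_{ij}(e^\top w_j)^2\le\|e\|^2$ for every $e\in\mathbb R^n$. Thus $\Phi$ is 1-Lipschitz in the Frobenius norm, and Gaussian concentration applies. □

## 3 Certifying a constant fraction of the optimum

**Theorem 1.** *W.h.p., $\mathrm{OPT}=\Theta(m)$. There are $d_0$ and $c_0>0$, depending only on $k$, such that:*

*(a) If $\alpha<k+1$, then for all fixed $d$ and $\delta>0$ there is $c>0$ such that, w.h.p., every cover with at most $e^{cn}$ nodes has $\mathrm{LB}_d\le\delta\,\mathrm{OPT}$.*

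*(b) For every fixed $\delta>0$, a variable-branching tree with $e^{O(n)}$ nodes has $\mathrm{LB}_2\ge(1-\delta)\mathrm{OPT}$ w.h.p.*

*(c) If $\alpha>k+1$ and $d\ge d_0$, a variable-branching tree with $O(\log^kn)$ nodes has $\mathrm{LB}_d\ge c_0\mathrm{OPT}$ w.h.p.*

The reason for (a) is geometric. Some node of a small cover contains a ball of small codimension centered near the origin. The ball has radius only $R/\sqrt n$, for a large constant $R$. A fixed-level relaxation nevertheless accepts it as containing a suitable pseudodistribution of unit vectors.

The proof also covers data with real structure, such as noisy hyperplanes planted in some of the coordinates.

**Corollary 1.** *Let $\alpha<k+1$. Suppose that the first $\lfloor n/2\rfloor$ columns of $A$ are independent standard Gaussian vectors, and that the others are arbitrary subject to $\|A\|_{\rm op}^2=O(m)$. For all fixed $d$ and $\delta>0$ there is $c>0$ such that, w.h.p., every cover with at most $e^{cn}$ nodes has $\mathrm{LB}_d\le\delta m$.*

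## 4 Certifying a bound of order n

We now lower the target from $\Theta(m)$ to $n$, the order of the cost of a subinstance with a large constant times $n$ points.

**Theorem 2.** *Let $\tau^*=\min\{1,\,3/2-\alpha/k\}$.*

*(a) If $\alpha<k$, $\tau<\tau^*$ and $d$ is fixed, then w.h.p. every box cover with $N\le\exp(n^\tau)$ nodes has $\mathrm{LB}_d=O(\log(2N)\log n)=o(n)$.*

*(b) If $\alpha<k$, $\tau>\tau^*$ and $d\ge d_0$, a variable-branching tree with at most $\exp(n^\tau)$ nodes has $\mathrm{LB}_d\ge n$ w.h.p.*

*(c) If $\alpha>k$ and $d\ge d_0$, a variable-branching tree with $O(\log^kn)$ nodes has $\mathrm{LB}_d\ge n$ w.h.p.*

In particular, for $\alpha<k$, a polynomial-size variable-branching tree proves no more than $O(\log^2n)$.

When $\tau^*<1$, the tree in (b) locates about $n^{\tau^*}$ large coordinates of each normal vector. It interpolates between the $\infty$-norm disjunction, which locates one coordinate, and the 1-norm disjunction, which fixes all $n$ signs.

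Both lower bounds rest on the following construction, in which $m$ is not tied to $\alpha$.

**Proposition 1.** *Fix $\varepsilon\in(0,1]$, integers $D\ge L\ge2$, and a probability measure $\nu$ on $\mathbb R$ with exactly $L$ atoms. Let $n\le m=O(n^{L-\varepsilon})$. Let $\nu_1,\dots,\nu_m$ be deterministic probability measures with $L$ atoms, whose atoms and weights are within $O(n^{-\varepsilon})$ of those of $\nu$. Assume*

$$\sum_i(\mathbb E_{\nu_i}\mathrm{He}_s)^2=O(n^{s/2-\varepsilon})\quad\text{for every fixed }s\ge1.\tag{2}$$

*For $\xi\in\{\pm1\}^n$, put $y_i=a_i^\top\xi/\sqrt n$ and $p_i=\prod_u(y_i-u)$, where $u$ ranges over the atoms of $\nu_i$. W.h.p. there is a linear functional $\tilde{\mathbb E}$ on the functions of $\xi$ of degree at most $2D$, with $\tilde{\mathbb E}1=1$, such that:*

*(i) $\tilde{\mathbb E}g^2\ge0$ for $\deg g\le D$, and $\tilde{\mathbb E}[p_iq]=0$ for all $i$ and $\deg q\le2D-L$;*

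*(ii) $\sum_i\tilde{\mathbb E}f(y_i)=m\,\mathbb E_\nu f+o(m)$ for each fixed polynomial $f$ of degree less than $L$;*

*(iii) if all $\nu_i$ are symmetric, then $\tilde{\mathbb E}[(e^\top\xi)^2g^2]\le C\|e\|^2\tilde{\mathbb E}g^2$ for all $e\in\mathbb R^n$ and $\deg g<D$, with $C$ independent of $n$.*

## 5 Concluding remarks

On Gaussian data, the number of points decides whether SBB with fixed-level relaxations can certify a constant fraction of the optimum in subexponentially many nodes. Better convex disjunctions cannot move this threshold.

We do not treat the boundary values $\alpha=k$ in Theorem 2 and $\alpha=k+1$ in Theorem 1, levels growing with $n$, or branching on combinations of assignment variables. Theorem 2(a) is proved only for box covers, and it shows that the bound is small, not that it is exactly zero.

## A Proofs of the lower bounds on the number of nodes

**Lemma 2.** *Fix $R>0$ and let $n$ be large. Let $K\subseteq\mathbb R^n$ be closed and convex, and suppose it contains a fraction at least $1/N$ of the unit sphere, where $N\le e^{n/10}$. Put $t=\log(Nn)$. Then there are a vector $z$ with $\|z\|^2\le2t/n$ and a subspace $W\perp z$ of codimension $O_R(t)$ such that $z+u\in K$ for all $u\in W$ with $\|u\|\le R/\sqrt n$.*

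*Proof.* Let $S$ be the unit sphere and pick $p\in K\cap S$. The segments from $p$ to $K\cap S$ fill a subset of $K$ of volume

$$\frac1n\int_{K\cap S}(v-p)^\top v\,dv=\frac1{2n}\int_{K\cap S}\|v-p\|^2dv.$$

The cap $\|v-p\|\le1$ has relative measure at most $e^{-n/8}\le1/(2N)$. Hence $K$ fills at least a fraction $1/(4N)$ of the unit ball. Let $\mathbb G$ be standard Gaussian measure and $K_1=\sqrt nK$. The Gaussian density is at least $(2\pi e)^{-n/2}$ on the ball of radius $\sqrt n$, so Stirling's formula gives $\mathbb G(K_1)\ge e^{-t}$.

Let $X,X'$ be independent Gaussian vectors conditioned on $K_1$, and put $b=\mathbb EX$. Then $e^{\|b\|^2}\le\mathbb Ee^{b^\top X}\le e^{t+\|b\|^2/2}$, so $\|b\|^2\le2t$.

We symmetrize as in Milman & Pajor (2000). The function $F(q)=\mathbb G\{v:q\pm v/\sqrt2\in K_1\}$ is log-concave by Prékopa's theorem. The midpoint $M=(X+X')/2$ has density $F/\mathbb G(K_1)^2$ relative to $\mathcal N(0,I/2)$. Jensen's inequality and the nonnegativity of relative entropy give

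$$\log F(b)\ge\mathbb E\log F(M)\ge-2t.$$

Thus the symmetric convex set $K_0=\{v:b\pm v/\sqrt2\in K_1\}$ has Gaussian measure at least $e^{-2t}$.

Start with $W=\mathbb R^n$. If $K_0$ does not contain the ball of radius $2R$ in $W$, there is a linear form $\ell$ with $|\ell|\le1$ on $K_0$ whose restriction to $W$ has norm greater than $1/(2R)$. Replace $W$ by $W\cap\ker\ell$ and repeat. Conditionally on the earlier forms, each event $|\ell|\le1$ has Gaussian probability at most $\Pr(|\mathcal N(0,1)|\le2R)<1$. The process therefore stops after $O_R(t)$ steps. Finally, intersect $W$ with $b^\perp$ and take $z=b/\sqrt n$. □

**Lemma 3.** *For every $\delta>0$ there is a symmetric probability measure $\nu$ with $k+2$ atoms that matches the first $2k+1$ Gaussian moments and satisfies $\mathbb E_\nu\min_j(y-\zeta_j)^2\le\delta$.*

*Proof.* Consider the symmetric tridiagonal matrix of order $k+2$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k,M$. Let $\nu$ be its spectral measure at the first basis vector. It is symmetric and has $k+2$ atoms. Closed walks from the first index of length at most $2k+1$ do not use the entry $M$. The corresponding moments are thus those of the Hermite recurrence, that is, Gaussian.

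In the resolvent at a nonreal point $u$, eliminating the last two indices changes one entry of the leading $k\times k$ block by $ku/(u^2-M^2)$. This tends to zero as $M\to\infty$. So $\nu$ converges weakly to the Gauss–Hermite measure on $\zeta_1,\dots,\zeta_k$. Its fourth moment stays equal to 3, so the expected loss tends to zero. □

### A.1 Proof of Theorem 1(a) and Corollary 1

It suffices to prove the corollary, because for Gaussian data $\|A\|_{\rm op}^2=O(m)$ and $\mathrm{OPT}=\Theta(m)$ w.h.p. (Section B.1).

Take $\nu$ from Lemma 3 with loss at most $\delta/4$. Apply Proposition 1 to the first $n'=\lfloor n/2\rfloor$ columns, with $\nu_i=\nu$, $L=k+2$ and $D=2dL$. Condition (2) holds since its left side vanishes for $s\le2k+1$ and $\alpha<k+1$. The rest of the argument is deterministic in $A$.

*Choosing a node.* Take a cover with $N\le e^{cn}$ nodes. Draw a feasible point with $w_1=\dots=w_k=v$ uniform on the sphere, $\gamma_j=\zeta_j$, and independent uniform assignments. Some node contains it with probability at least $1/N$.

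The convex set $K'$ of vectors $v$ admitted by this node contains a fraction at least $1/N$ of the sphere. The node's fixings involve at most $k\log N$ data points, since each such point reduces the probability by a factor $1-1/k$ or less.

Apply Lemma 2 to $K'$ with a large constant $R$. For small $c$ we have $\dim W\ge n'$ and $\|z\|<1$. Let $\iota:\mathbb R^{n'}\to\mathbb R^n$ be the inclusion. Choose a linear isometry $U:\mathbb R^{n'}\to W$ that agrees with $\iota$ on $\iota^{-1}(W)$. Then $U-\iota$ has rank $O(t)$. Substitute

$$w_j=v:=z+\sqrt{1-\|z\|^2}\;U\xi/\sqrt{n'},\qquad\gamma_j=\zeta_j.$$

Give each point involved in a fixing a constant assignment allowed by the node. For the other points put $x_{ij}=\chi_j(y_i)$. Here $\chi_j$ has degree less than $L$ and interpolates, on the atoms of $\nu$, the indicator that $\zeta_j$ is the nearest zero, with ties broken arbitrarily.

*Feasibility.* We have $\|v\|^2=1$ identically, and the assignment equations hold modulo the $p_i$. An affine function that is nonnegative on $K'$ becomes a nonnegative multiple of $1+e^\top\xi$ with $\|e\|\le2/R$. Expanding a product of $s\le2d$ such functions, and using (iii) and Cauchy–Schwarz,

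$$\tilde{\mathbb E}\Big[g^2\prod_{l\le s}(1+e_l^\top\xi)\Big]\ge\Big(2-\big(1+2\sqrt C/R\big)^{2d}\Big)\tilde{\mathbb E}g^2\ge0$$

for $R$ large. We have thus built a level-$d$ pseudoexpectation for the node.

*Cost.* By (iii), $\tilde{\mathbb E}\xi\xi^\top\preceq CI$. Hence $\tilde{\mathbb E}\|v-\iota\xi/\sqrt{n'}\|^2=O(t/n)$. Also $\tilde{\mathbb E}(y_i-\zeta_j)^2=O(1)$, since a function of $y_i$ that is nonnegative on the atoms is a square modulo $p_i$. By (ii), the objective is at most

$$2\big(\delta m/4+o(m)+O(\log N)\big)+2\|A\|_{\rm op}^2\,O(t/n).$$

This is at most $\delta m$ when $c$ is small. □

### A.2 Proof of Theorem 2(a)

Fix a set $U$ of $t\le2n^\tau$ coordinates and signs $\xi_U$. Consider the level-$2d$ pseudoexpectations in $(\xi,x)$ that satisfy $\xi_h^2=1$, the values $\xi_U$, and the assignment equations. Substituting $w_j=\xi/\sqrt n$ and $\gamma_j=\zeta_j$ gives a class $\mathcal C$ that does not depend on $A$. Let $\Phi$ be as in Lemma 1.

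*For fixed $(U,\xi_U)$, we claim that $\Phi=0$ w.h.p.* Put $\mu=\sqrt{t/n}$ and $\lambda=\sqrt{1-\mu^2}$. Condition on the columns in $U$ and write $a_i^\top\xi/\sqrt n=s_i+\lambda y_i$, where $y_i$ is the normalized form in the other $n-t$ coordinates. W.h.p., $|s_i|\le\mu\log n$ for all $i$.

Let $\chi_j$ be the Lagrange basis on $\zeta_1,\dots,\zeta_k$, and let $g\sim\mathcal N(0,1)$. Give $\nu_i$ the atoms $(\zeta_j-s_i)/\lambda$ and the weights $\mathbb E\chi_j(s_i+\lambda g)$. These are within $\tilde O(\mu)$ of the Gauss–Hermite atoms and weights. As $\tau<1$, the weights are positive.

For $r\ge1$, divide $\mathrm{He}_r((u-s_i)/\lambda)$ by $\mathrm{He}_k(u)$ and call the quotient $q$. By the choice of weights, the remainder has the same mean whether $u=s_i+\lambda y$ with $y\sim\nu_i$ or $u=s_i+\lambda g$. Hence

$$\mathbb E_{\nu_i}\mathrm{He}_r=-\mathbb E\big[(q\,\mathrm{He}_k)(s_i+\lambda g)\big].$$

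This vanishes for $r<k$. For $k\le r\le2k$, the polynomial $q\,\mathrm{He}_k$ is a bounded combination of the $\mathrm{He}_l$ with $l\ge2k-r$. The generating function $\sum_l\mathbb E\,\mathrm{He}_l(s+\lambda g)z^l/l!=e^{sz-\mu^2z^2/2}$ shows that $\mathbb E\,\mathrm{He}_l(s_i+\lambda g)=\tilde O(\mu^l)$. Therefore $\mathbb E_{\nu_i}\mathrm{He}_r=\tilde O(\mu^{2k-r})$.

For $k\le r\le2k$, condition (2) now follows from

$$\alpha+(\tau-1)(2k-r)<r/2.$$

This inequality is affine in $r$. At $r=k$ it reads $\tau<3/2-\alpha/k$, and at $r=2k$ it reads $\alpha<k$. The latter also gives (2) for $r>2k$. Proposition 1 with $L=k$ and $D=2dk$, and the substitution $x_{ij}=\chi_j(s_i+\lambda y_i)$, give $\Phi=0$.

*All subcubes at once.* For large $n$, the median of $\Phi$ is zero for every $t\le2n^\tau$. There are at most $(2n)^t$ pairs $(U,\xi_U)$ of size $t$. By Lemma 1 and a union bound, w.h.p. all of them satisfy $\Phi^2=O((t+1)\log n)$.

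*Choosing a node.* Proceed as in Section A.1, with $v$ uniform on $\{\pm1/\sqrt n\}^n$. Some node contains a subcube with $t\le\log_2N$ fixed coordinates, and its fixings involve at most $k\log N$ points.

An affine function that is nonnegative on this subcube is a nonnegative combination of $1$ and the functions $1\pm\xi_h=(1\pm\xi_h)^2/2$. So every member of $\mathcal C$ satisfies the node's inequalities. Replace the assignments of the points involved in fixings by allowed constants. Since the $\zeta_j$ are bounded, the node's bound is at most $2\Phi^2+O(\log N)$. □

## B Proofs of the matching upper bounds

### B.1 The optimum, and Theorem 1(b)

A slab of half-width $1/(4k)$ has Gaussian measure at most $1/(4k)$. Slabs have VC dimension $O(n)$ and $m/n\to\infty$. So w.h.p. every such slab contains at most $m/(2k)$ points, which gives $\mathrm{OPT}\ge m/(32k^2)$. One coordinate hyperplane gives $\mathrm{OPT}\le2m$.

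For a small constant $\beta$, split each $w_{jh}$ in turn into intervals of length $\beta/\sqrt n$, and each $\gamma_j$ into intervals of length $\beta$. Stop early whenever the box of some $w_j$ misses the unit ball, since the relaxation is then infeasible. A volume estimate bounds the size of the tree by $e^{O(n)}$.

In a leaf with a feasible relaxation, there are unit vectors $w_j^0$ and offsets $\gamma_j^0$ with $\tilde{\mathbb E}\|(w_j,\gamma_j)-(w_j^0,\gamma_j^0)\|^2=O(\beta^2)$. The matrix with rows $(a_i,1)$ has norm $O(\sqrt m)$ w.h.p. By the seminorm in Lemma 1, the square root of the leaf's bound is at least $\sqrt{\mathrm{OPT}}-O(\beta\sqrt m)$. □

### B.2 Tools

We take $d_0(k)$ large enough for all expressions below to be defined.

Call a polynomial $f$ *tame* at a node if $\tilde{\mathbb E}[f^2g^2]=O(\tilde{\mathbb E}g^2)$, uniformly over the node's pseudoexpectations and over $g$. Sums and products of tame polynomials are tame. Affine functions that are $O(1)$ on $K$ are tame. So are the products $w_j^\top w_l$, by Lagrange's identity.

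At each node we will choose numbers $|\beta_j|\ge1$ with $\gamma_j/\beta_j=O(1)$ on $K$, and put

$$r_j(a)=(a^\top w_j-\gamma_j)/\beta_j,\qquad P(a)=\prod_jr_j(a).$$

Let $F_h(a)$ be the vector of orthonormal Hermite polynomials of degree at most $h$ in $a$. A product of $h$ factors $r_j$ equals $f^\top F_h(a)$, where $f$ is a vector of polynomials in $(w,\gamma)$. Its Gaussian second moment $\|f\|^2$ is a fixed polynomial in the scaled inner products and offsets, so it is tame.

Hypercontractivity and Rudelson's (1999) inequality give, in every fixed moment,

$$\max_i\|F_h(a_i)\|^2=\tilde O(n^h),\qquad\Big\|\sum_iF_h(a_i)F_h(a_i)^\top-mI\Big\|=\tilde O\big(\sqrt{mn^h}+n^h\big).\tag{3}$$

In particular, every product $Q$ of $h$ factors $r_j$ satisfies

$$\sum_i\tilde{\mathbb E}\,Q(a_i)^2\le O(m)+\tilde O(n^h).\tag{4}$$

We also use the noncommutative Khintchine inequality and its iterated form (see Bandeira et al., 2025). For independent signs $\epsilon_i$ and matrices of polynomial size, they bound $\mathbb E\|\sum_i\epsilon_iM_i\|$ and $\mathbb E\|\sum_{i\ne l}\epsilon_i\epsilon_lM_{il}\|$, up to logarithms, by the largest norm of a block matrix obtained by assigning each summation index to the rows or to the columns.

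### B.3 Proof of Theorems 1(c) and 2(c)

Split the range of each $\gamma_j$ into $[-1,1]$ and the intervals $\pm[2^{l-1},2^l]$, and take $\beta_j=1$ or $\beta_j=2^l$, respectively. This gives $O(\log^kn)$ nodes.

The Gaussian mean of $P^2$ is a fixed polynomial in the Gram matrix $B$ of the vectors $w_j/\beta_j$ and in the numbers $\bar\gamma_j=\gamma_j/\beta_j$. It is positive on the compact set

$$B\succeq0,\qquad 1/4\le B_{jj}+\bar\gamma_j^2\le2\quad(j\in[k]),$$

because a product of nonzero affine functions is nonzero.

The node's pseudoexpectations respect these scalar inequalities multiplied by squares. They also respect the nonnegativity of the principal minors of $B$, which are sums of squares by Cauchy–Binet, and a ball constraint, by tameness. Putinar's Positivstellensatz thus gives $\tilde{\mathbb E}\,\mathbb E_aP(a)^2\ge c$, with $c>0$ and the degree depending only on $k$.

Let $\alpha>k$, let $V$ be the pseudoexpected objective, and put $S=\sum_jr_j^2$. By (3) with $h=k$,

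$$cm/2\le\sum_i\tilde{\mathbb E}P(a_i)^2\le\sum_{i,j}\tilde{\mathbb E}\big[x_{ij}\,r_j(a_i)^2S(a_i)^{k-1}\big].\tag{5}$$

By Cauchy–Schwarz, each factor $S(a_i)$ can be replaced by $O(n)$. Hence $V=\Omega(m/n^{k-1})\ge n$, which is Theorem 2(c).

For $M>0$, the polynomial $M^{k-1}+S^k/M-S^{k-1}$ is nonnegative for $S\ge0$. It therefore equals $\sigma_0(S)+S\sigma_1(S)$ for sums of squares $\sigma_0,\sigma_1$. So the right side of (5) is at most

$$M^{k-1}V+M^{-1}\sum_i\tilde{\mathbb E}S(a_i)^{k+1}.$$

If $\alpha>k+1$, the last sum is $O(m)$ by (4). A large constant $M$ gives $V=\Omega(m)$, which is Theorem 1(c). □

### B.4 Proof of Theorem 2(b)

If $\tau^*=1$, use Theorem 1(b). Otherwise $k/2<\alpha<k$. Choose $\tau'\in(\tau^*,\min\{\tau,1\})$ and put $t=\lceil n^{\tau'}\rceil$ and $\mu=\sqrt{t/n}$. For some $\varepsilon>0$,

$$m\mu^{2k}\ge n^{k/2+\varepsilon}.\tag{6}$$

*The tree.* For each $j$, split $w_{j1},w_{j2},\dots$ at $\pm1/(2\sqrt n)$. Stop when $t$ coordinates have fallen in an outer interval, or when none is left. Let $U$ collect the outer coordinates over all $j$. Then split each $\gamma_j$, and each $w_{jh}$ with $h\in U$, into intervals of length at most $1/n$. The tree has $n^{O(t)}$ nodes and does not depend on $A$.

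Fix a leaf with a feasible relaxation, and a point $(w^0,\gamma^0)$ of its box. Let $z_j$ be $w_j^0$ with the coordinates outside $U$ set to zero. Then $\|z_j\|\ge\mu/2$. Indeed, either $w_j$ has $t$ outer coordinates, or its coordinates outside $U$ contribute at most $1/4$ to $\tilde{\mathbb E}\|w_j\|^2=1$.

*A point far from all the hyperplanes.* Let $M$ be a large constant, and let $p$ be $2M/\mu$ times a standard Gaussian vector in the span of the $z_j$. Each $z_j^\top p$ is a centered Gaussian with standard deviation at least $M$. For small $c$, it lies within $c(M+|\gamma_j^0|)$ of $\gamma_j^0$ with probability $O(c)$. So, for some $c=c(k)>0$, we can fix $p$ with $\|p\|=O(1/\mu)$ and

$$\beta_j:=z_j^\top p-\gamma_j^0,\qquad|\beta_j|\ge c(M+|\gamma_j^0|)\quad(j\in[k]).$$

On the leaf, $r_j(p)=1+o(1)$. By Wick's formula, the mean of $P$ under $\mathcal N(p,I)$ is $\prod_jr_j(p)$ plus terms containing a factor $w_j^\top w_l/(\beta_j\beta_l)$. For $M$ large, its pseudoexpectation is at least $1/2$.

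Since $\deg P\le k$, this mean equals $\mathbb E[\phi(a)P(a)]$ for a standard Gaussian $a$, where

$$\phi(a)=\sum_{s=0}^k\frac{\|p\|^s}{s!}\mathrm{He}_s\big(a^\top p/\|p\|\big).$$

The weights $\phi_i=\phi(a_i)$ satisfy $\max_i|\phi_i|=\tilde O(\mu^{-k})$.

*The sampling error.* Let $Z$ be the supremum of $|\tilde{\mathbb E}(\sum_i\phi_iP(a_i)-m\,\mathbb E[\phi P])|$ over the leaf's pseudoexpectations. We claim that

$$\mathbb EZ=\tilde O\big(\mu^{-k}\sqrt m\,n^{k/4}\big).\tag{7}$$

By symmetrization, it suffices to bound $\tilde{\mathbb E}\sum_i\epsilon_i\phi_iP(a_i)$. Put $h=\lfloor k/2\rfloor$ and $F_i=F_h(a_i)$, and note that $m\ge n^h$.

If $k$ is even, write $P(a_i)=(f^\top F_i)(g^\top F_i)$. The quantity is $O(\|\sum_i\epsilon_i\phi_iF_iF_i^\top\|)$, and (7) follows from Khintchine's inequality and (3).

If $k$ is odd, we use the Cauchy–Schwarz step of Hopkins et al. (2015). Write $P(a_i)=(f^\top F_i)(g^\top F_i)(u^\top\bar a_i)$ with $\bar a_i=(a_i,1)$. The square of the quantity is at most a constant times

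$$\tilde{\mathbb E}\Big\|\sum_i\epsilon_i\phi_i(f^\top F_i)(g^\top F_i)\,\bar a_i\Big\|^2.$$

By (4), the diagonal terms contribute $\tilde O(\mu^{-2k}n(m+n^{k-1}))$, which is $\tilde O(\mu^{-2k}mn^{k/2})$. The other terms contribute at most a constant times the norm of

$$\sum_{i\ne l}\epsilon_i\epsilon_l\,c_{il}\;F_iF_i^\top\otimes F_lF_l^\top,\qquad c_{il}=\phi_i\phi_l\,\bar a_i^\top\bar a_l=\tilde O(\mu^{-2k}\sqrt n).$$

Put $c_{ii}=0$. Each of the four associated block matrices factors as $(B_1\otimes B_2)\,\mathrm{diag}(c_{il})\,(B_1'\otimes B_2')$. In each pair $B_s,B_s'$, one matrix has norm $\max_i\|F_i\|$ and the other has norm $\|\sum_iF_iF_i^\top\|^{1/2}$. The expected norm is therefore $\tilde O(\mu^{-2k}mn^{h+1/2})$. This proves (7).

*The bound.* By (6) and (7), $Z=o(m)$ w.h.p., so $\tilde{\mathbb E}\sum_i\phi_iP(a_i)\ge m/4$. Write $P(a_i)=\sum_jx_{ij}r_j(a_i)\prod_{l\ne j}r_l(a_i)$. By Cauchy–Schwarz and (4), the pseudoexpected objective $V$ satisfies

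$$m^2\le V\cdot\tilde O\big(\mu^{-2k}(m+n^{k-1})\big).$$

Using (6) and $m\ge n^{k/2}\ge n$, we get $V\ge n^{1+\varepsilon/2}$.

These estimates are uniform over the leaves, so every leaf's bound has median at least $n^{1+\varepsilon/2}$. By Lemma 1, it falls below $n$ with probability $\exp(-\Omega(n^{1+\varepsilon/2}))$. A union bound over the $n^{O(t)}$ leaves concludes the proof. □

## C Proof of Proposition 1

We first orthogonalize the monomials in $\xi$ under a planted distribution, where positivity is automatic. We then show that the result has essentially bounded degree in $A$. This lets us transfer positivity to a typical Gaussian matrix.

### C.1 Operators

We work with polynomials $g(A,\xi)$ and the $L^2$ norm for independent Gaussian $A$ and uniform $\xi$. The basis of Hermite polynomials in $A$ times monomials $\xi^S$ defines the *$A$-degree* and the *$\xi$-degree*. An operator is *graded* if it preserves both.

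**All estimates concern polynomials of bounded degrees, and constants may depend on those bounds.** In particular, $\|fg\|=O(\|f\|\|g\|)$ by hypercontractivity. Put

$$\kappa=\varepsilon/(20L),\qquad\theta=n^{1/4-\kappa},\qquad\rho=n^\kappa,\qquad\eta=n^{-\kappa}.$$

Let $\|g\|_{a,b}$ be the norm after multiplying each component of $\xi$-degree $e$ and $A$-degree $j$ by $a^eb^j$. Below, $b$ ranges over $\{1/\rho,1,\rho\}$.

Let $\sigma_h$ delete $\xi_h$ from a monomial, and give zero if $\xi_h$ is absent. Multiplication by $\xi_h$ is $\sigma_h+\sigma_h^*$. Define

$$\Lambda_i=\frac1{\sqrt n}\sum_h\sigma_h\frac{\partial}{\partial a_{ih}},\qquad R_i=\frac1{\sqrt n}\sum_h\sigma_h^*\frac{\partial}{\partial a_{ih}},\qquad Y_i=\Lambda_i+R_i.$$

For fixed $\xi$, decompose $a_i$ into $y_i$ and its component orthogonal to $\xi$. Then $Y_i=\partial/\partial y_i$, and multiplication by $y_i$ is $Y_i+Y_i^*$. The Hermite degrees $(s_i)$ in the variables $y_i$ give a second orthogonal decomposition, into *profiles*.

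Since $\sum_h\sigma_h^*\sigma_h$ is the $\xi$-degree, we have

$$\sum_i\|\Lambda_ig\|^2=O(\|g\|^2),\qquad\sum_i\|R_ig\|^2=O(\|g\|^2/n).\tag{8}$$

This has two consequences.

**(F1)** A word in the $\Lambda_i,R_i$ and their adjoints that lowers the $A$-degree by $j\ge0$ and contains $l$ letters of type $R$ or $R^*$ has norm $O((\rho/\theta)^j\eta^{2l})$ for $\|\cdot\|_{\theta,b}$. Indeed, its unweighted norm is $O(n^{-l/2})$, and it raises the $\xi$-degree by at most $2l-j$.

**(F2)** If $g$ has $\xi$-degree at most $e$, its part on the profiles with $\sum s_i>e$ has norm $O(\eta\|g\|)$. Indeed, the square of that norm is at most $\sum\|Y_{i_1}\cdots Y_{i_{e+1}}g\|^2$, and every product of $e+1$ operators $\Lambda_i$ annihilates $g$.

Let $C_i=(\Lambda_i^*+R_i)^L=(\sum_ha_{ih}\sigma_h^*/\sqrt n)^L$. This operator acts pointwise in $A$. It is the part of multiplication by $p_i$ that raises the $\xi$-degree by $L$.

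For a commuting family $X=(X_i)$, put $\partial q=\sum_iX_iq_i$. For antisymmetric arrays $r$, put $(\partial'r)_i=\sum_jX_jr_{ij}$. Then $\partial\partial'=0$. The Koszul Laplacian $\mathcal L_X=\partial^*\partial+\partial'\partial'^*$ has the quadratic form

$$\Big\|\sum_iX_iq_i\Big\|^2+\sum_{i<j}\|X_j^*q_i-X_i^*q_j\|^2.$$

For $X_i=Y_i^{*L}$, the cross terms cancel. The resulting operator $\mathcal L_0$ acts on $q_i$ as $Y_i^LY_i^{*L}+\sum_{j\ne i}Y_j^{*L}Y_j^L$. It is diagonal in the profiles, with positive integer eigenvalues.

**Lemma 4.** *For $X_i=\Lambda_i^{*L}$, and for $X_i=C_i$, we have $\sum_i\|(X_i^*-Y_i^L)g\|^2=O(\eta^2\|g\|^2)$. Consequently, $\mathcal L_X=\mathcal L_0+O(\eta)$.*

*Proof.* The first case follows from (8). For the second, $\Lambda_i$ and $R_i^*$ commute, because $\sigma_h^2=0$. In $C_i^*=(\Lambda_i+R_i^*)^L$, the mixed terms are handled by (8). The term $R_i^{*L}$ contributes $O(mn^{-L})\|g\|^2$. The estimate bounds the changes in $\partial^*$ and $\partial'^*$, and hence those in their adjoints. □

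### C.2 The planted inner product

Under the *planted* distribution, $\xi$ is uniform and the $y_i\sim\nu_i$ are independent. The components of the $a_i$ orthogonal to $\xi$ remain independent standard Gaussians.

Let $h_s$ be the orthonormal Hermite polynomials. Let $\pi_{i,0},\dots,\pi_{i,L-1}$ be the orthonormal polynomials of $\nu_i$, with positive leading coefficients. Define $T$ by applying, to every variable $y_i$, the map

$$h_s\mapsto\sum_{r<L}t^i_{rs}h_r,\qquad t^i_{rs}=\mathbb E_{\nu_i}[\pi_{i,r}h_s].$$

Then $\mathbb E_{\rm pl}[fg]=\langle Tf,Tg\rangle$ and $T1=1$. We have $t^i_{rs}=0$ for $r>s$, so $T$ does not increase the $A$-degree.

Let $t_s>0$, for $s<L$, be the diagonal entries of this map for $\nu$, and put $t_s=0$ for $s\ge L$. Let $T_0$ multiply the profile $(s_i)$ by $\prod_it_{s_i}$. Let $Q$ be the projection onto the profiles with all $s_i<L$.

Call $g$ *reduced* if $\Lambda_i^Lg=0$ for all $i$. The orthogonal projection $\Pi$ onto the reduced polynomials is graded.

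**Lemma 5.** *We have $Q=\Pi+O(\eta)$. There is a graded operator $G=\Pi G\Pi$ with $G=T_0+O(\eta)$, $\|Gg\|=\Theta(\|\Pi g\|)$, and*

$$\|(T-G)g\|_{\theta,b}=O(\eta)\|g\|_{\theta,b}.\tag{9}$$

*Proof.* If $g$ is reduced, Lemma 4 gives $\|(I-Q)g\|^2\le\sum_i\|Y_i^Lg\|^2=O(\eta^2\|g\|^2)$. If $\Pi g=0$, write $g=\sum_i\Lambda_i^{*L}q_i$ with $q$ of least norm. Then $\partial'^*q=0$, so $\|q\|^2\le2\|g\|^2$ by Lemma 4. As $QY_i^{*L}=0$, we get $\|Qg\|=O(\eta\|g\|)$. This proves the first claim.

Decompose $g=\sum_Bg_B$ according to the set $B$ of rows occurring in its Hermite monomials. These sets have bounded size, and $T$ acts on $g_B$ only through the rows in $B$. On polynomials of bounded degree, the matrix unit $h_s\mapsto h_r$ is a fixed combination of the words $Y^{*(r+l)}Y^{s+l}$. Thus (F1) applies to each term of $T$.

Replace $Y_i$ by $\Lambda_i$ in this expansion of $T_0$, and call the result $T_1$. It is graded, and $T_1=T_0+O(\eta)$ in both the weighted and the unweighted norms.

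The block of $T-T_0$ from $B$ to $B$ has weighted norm $O(n^{-\varepsilon}+\rho/\theta)=O(\eta)$. A row $i$ can leave $B$ only through an entry $t^i_{0s}=\mathbb E_{\nu_i}h_s$ with $s\ge1$. So the block from $B$ to $B'\subsetneq B$ has weighted norm $O(\prod_{i\in B\setminus B'}\omega_i)$, where

$$\omega_i=\sum_{s\ge1}|\mathbb E_{\nu_i}h_s|\,(\rho/\theta)^s$$

and the sum stops at the degree bound. We have $\sum_i\omega_i^2=O(\eta^2)$, by (2) for $s\le4L$ and by $m=O(n^{L-\varepsilon})$ for $s>4L$.

By Cauchy–Schwarz, the contribution of these blocks to $B'$ has squared norm $O(\eta^2)\sum_{B\supsetneq B'}\|g_B\|_{\theta,b}^2$. Each $B$ has boundedly many subsets. Hence $T=T_1+O(\eta)$ in the weighted norm.

Put $G=\Pi T_1\Pi$. Since $T_0=QT_0Q$ and $Q=\Pi+O(\eta)$, we have $G-T_1=O(\eta)$. This difference is graded, so the bound holds with weights too. Finally, $\|T_0g\|=\Theta(\|Qg\|)$ gives the estimate on $\|Gg\|$. □

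Let $\Pi_{<e}$ be the projection onto the reduced polynomials of $\xi$-degree less than $e$.

**Lemma 6.** *Let $u$ be homogeneous of $\xi$-degree $e$, let $f$ have smaller $\xi$-degree, and put $z=T(u+f)$. Then*

$$\|z-\Pi_{<e}z-Gu\|_{1,b}=O(\eta)\big(\|\Pi_{<e}z\|_{1,b}+\|u\|_{1,b}\big).$$

*If $u=0$ and $f$ is reduced, then $\|f\|_{1,b}=O(\theta^e)\|\Pi_{<e}z\|_{1,b}$.*

*Proof.* We have $T(p_iq)=0$ for all $q$. If $q$ is homogeneous in both degrees, then $p_iq$ equals $\Lambda_i^{*L}q$ plus terms in which neither degree is larger and at least one is smaller. By induction on the sum of the degrees, we may take $f$ reduced, without changing $Tf$ or increasing its degrees.

Write $M=\|\Pi_{<e}z\|_{1,b}+\|u\|_{1,b}$. By (9),

$$\|z-Gf-Gu\|_{\theta,b}=O(\eta)\big(\|f\|_{\theta,b}+\theta^e\|u\|_{1,b}\big).$$

Apply $\Pi_{<e}$ and use the lower bound on $G$. This gives $\|f\|_{\theta,b}=O(\theta^eM)$, which proves the last claim.

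The components of $\xi$-degree at least $e$ carry weight at least $\theta^e$. So that part of $z$ is within $O(\eta M)$ of $Gu$ for $\|\cdot\|_{1,b}$. For the lower components, use $z=Qz$. Both $Q$ and $\Pi$ preserve the $A$-degree, so $\|(I-\Pi)z\|_{1,b}=O(\eta)\|z\|_{1,b}$. Together, these estimates give $\|z\|_{1,b}=O(M)$ and the first claim. □

**Lemma 7.** *Fix an integer $\Delta$. For every $S$ with $e=|S|\le D$, there is $g_S=\xi^S+f_S$ such that:*

- *$f_S$ lies in the space $\mathcal V$ of polynomials of $\xi$-degree less than $e$ and $A$-degree at most $\Delta$;*
- *$\mathbb E_{\rm pl}[g_Sf]=0$ for all $f\in\mathcal V$;*
- *$\|g_S\|_{1,\rho}=O(\theta^D)$.*

*Proof.* By Lemma 6, the map $\Pi_{<e}T$ is injective, hence bijective, on $\mathcal R=\Pi\mathcal V$. Moreover, $T\mathcal V=T\mathcal R$ is the graph of a map $K:\mathcal R\to\mathcal R^\perp$ whose norm is $O(\eta)$ for each $\|\cdot\|_{1,b}$. The case $b=1/\rho$ shows that $K^*$ has norm $O(\eta)$ for $\|\cdot\|_{1,\rho}$.

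The orthogonal projection of $T\xi^S=\xi^S$ onto this graph is $v+Kv$, where

$$v=(I+K^*K)^{-1}K^*\xi^S.$$

A Neumann series gives $\|v\|_{1,\rho}=O(1)$. Take the $f_S\in\mathcal R$ with $\Pi_{<e}Tf_S=-v$, and bound it by the last claim of Lemma 6. □

### C.3 Passing to a typical data matrix

We choose a large constant $J$, and then a constant $\Delta$ much larger than $J$. Call a quantity *negligible* if it is $O(n^C\rho^{-J})$ for an exponent $C$ independent of $J$ and $\Delta$. We take $J$ so large that all negligible quantities below are $o(\eta)$.

Let $\hat g_S$ be $g_S$ truncated to $A$-degree $J$. By Lemma 7, $\|g_S-\hat g_S\|$ is negligible.

For $|S|\le2D$, define $\tilde{\mathbb E}_0\xi^S$ as the polynomial in $A$ of degree at most $J$ such that $\mathbb E[\phi\,\tilde{\mathbb E}_0\xi^S]=\mathbb E_{\rm pl}[\phi\,\xi^S]$ for every $\phi(A)$ of degree at most $J$. Extend $\tilde{\mathbb E}_0$ linearly for each fixed $A$.

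If $\phi$ has pure $A$-degree $j$, then (9) with $b=1/\rho$ gives $|\mathbb E_{\rm pl}[\phi\,\xi^S]|=O(\theta^{|S|}\rho^{-j}\|\phi\|)$. Hence, for $f$ of $\xi$-degree at most $2D$,

$$\mathbb E\,\tilde{\mathbb E}_0f=\mathbb E_{\rm pl}f+\text{negligible}\cdot\|f\|,\qquad\|Tf\|=O(\theta^{2D}\|f\|).\tag{10}$$

Let $f=p_i\xi^S$ with $|S|\le2D-L$, or $f=\hat g_S\xi^{S'}$ with $|S'|<|S|\le D$. Apply (10) to $f\cdot\tilde{\mathbb E}_0f$. The planted mean is zero in the first case. By Lemma 7, it is negligible times $\|\tilde{\mathbb E}_0f\|$ in the second. So $\|\tilde{\mathbb E}_0f\|$ is negligible. By Markov's inequality, w.h.p.,

$$\text{all these values }\tilde{\mathbb E}_0[p_i\xi^S]\text{ and }\tilde{\mathbb E}_0[\hat g_S\xi^{S'}]\text{ are negligible.}\tag{11}$$

Likewise, the coefficients in $\xi$ of all $p_i$ and $\hat g_S$ are w.h.p. bounded by a power of $n$ that does not depend on $J$ or $\Delta$.

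For $e\le D$, let $M_e(A)$ be the matrix $(\tilde{\mathbb E}_0[\hat g_S\hat g_{S'}])_{|S|=|S'|=e}$.

**Lemma 8.** *There are constants $0<c<C$ such that, w.h.p.:*

- *for $e\le D$, we have $cI\preceq M_e(A)+\sum_iC_iC_i^*\preceq CI$ on forms of degree $e$ in $\xi$;*
- *for $e\le2D$, the Laplacian of the family $(C_i)$, evaluated at $A$, is at least $I/2$ on tuples of such forms.*

*Proof.* Take $u=\sum_{|S|=e}u_S(A)\xi^S$ of $A$-degree at most $\Delta/4$. Put $z=T\sum_Su_S\hat g_S$ and $v=\Pi_{<e}z$.

As in Lemma 7, there is a reduced $f$, of $\xi$-degree less than $e$ and $A$-degree at most $\Delta/2$, with $\Pi_{<e}Tf=v$. It satisfies $\|Tf-v\|=O(\eta\|v\|)$ and $\|f\|=O(\theta^e\|v\|)$. Since $\mathbb E_{\rm pl}[g_Su_Sf]=0$ for each $S$, the product $\langle z,Tf\rangle$ is negligible times $\|u\|\|v\|$. It also equals $\|v\|^2+O(\eta\|v\|\|z\|)$. Lemma 6 now gives $\|v\|=O(\eta\|u\|)$ and $\|z-Gu\|=O(\eta\|u\|)$.

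By (10), for any two such polynomials,

$$\langle u',M_eu\rangle=\langle Gu',Gu\rangle+O(\eta\|u\|\|u'\|).$$

If $u$ has $A$-degree at most $\Delta/8$, we may take $u'=M_eu-G^*Gu$. With Lemmas 4 and 5, this shows that $H=M_e+\sum_iC_iC_i^*$ acts on such $u$ as

$$T_0^2+\sum_iY_i^{*L}Y_i^L+O(\eta).$$

The main term is diagonal in the profiles. On those with $\sum s_i\le D$, its eigenvalues form a finite set $E$ of positive numbers, depending only on $\nu$ and $D$. By (F2), the polynomial matrix $X(A)=\prod_{\lambda\in E}(H(A)-\lambda I)$ satisfies $\|Xu\|=O(\eta\|u\|)$ for all $u$ of $A$-degree at most $\Delta/16$.

Fix an integer $q>D/\kappa$ and take $\Delta$ large enough in terms of $q$ and $J$. Applying this bound $q$ times to each vector $\xi^S$ gives

$$\mathbb E\operatorname{tr}X(A)^{2q}=O(n^D\eta^{2q})=o(1).$$

Thus w.h.p. the spectrum of $H(A)$ lies within $o(1)$ of $E$.

The same trace argument, with $q>(2D+L)/\kappa$, applies to the Laplacian. By Lemma 4 and (F2), the relevant set $E$ is then a fixed finite set of positive integers. □

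### C.4 Enforcing the constraints exactly

Fix an $A$ satisfying (11), the coefficient bounds and Lemma 8. Norms now refer to $\xi$ alone. Let $\mathcal I$ be the set of sums $\sum_ip_iq_i$ with $\deg q_i\le2D-L$.

*Every $f\in\mathcal I$ has such a representation with $\|q\|\le n^{O(1)}\|f\|$.* We induct on the degree $e$ of a representation. Write its top part as $q'+\partial'r$ with $\partial'^*q'=0$, using the family $(C_i)$. Replacing $q_i$ by $q_i-\sum_jp_jr_{ij}$ leaves $f$ unchanged, by antisymmetry, and makes the top part $q'$. The part of $f$ of degree $e+L$ is then $\partial q'$, so $\|q'\|\le2\|f\|$ by Lemma 8. Now apply the induction hypothesis to $f-\sum_ip_iq_i'$.

Let $\tilde{\mathbb E}_1$ be $\tilde{\mathbb E}_0$ composed with the orthogonal projection onto $\mathcal I^\perp$. It vanishes on $\mathcal I$. By (11) and the previous paragraph, it differs negligibly from $\tilde{\mathbb E}_0$.

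*Proof of (i).* Let $\mathcal N_e$ be the space of forms of degree $e$ annihilated by all $C_i^*$. Its orthogonal complement consists of top parts of sums $\sum_ip_iq_i$. By descending induction on the degree, every $g$ of degree at most $D$ can be written as

$$g=\sum_{e\le D}\sum_{|S|=e}(u_e)_S\,\hat g_S+\sum_ip_iq_i,\qquad u_e\in\mathcal N_e,\quad\deg q_i\le D-L.$$

The last sum does not affect $\tilde{\mathbb E}_1g^2$. By (11) and Lemma 8,

$$\tilde{\mathbb E}_1g^2=\sum_eu_e^\top M_eu_e+\text{negligible}\cdot\sum_e\|u_e\|^2=\Theta\Big(\sum_e\|u_e\|^2\Big).\tag{12}$$

In particular, $\tilde{\mathbb E}_11=\Theta(1)$, and $\tilde{\mathbb E}=\tilde{\mathbb E}_1/\tilde{\mathbb E}_11$ satisfies (i).

*Proof of (ii).* Let $A$ be random again. Put $g=\sum_i(f(y_i)-\mathbb E_{\nu_i}f)$ and $\phi=\tilde{\mathbb E}_0g$. Independence gives $\mathbb E_{\rm pl}g^2=O(m)$. As $\phi$ has $\xi$-degree zero, (9) gives $\|T\phi\|=O(\|\phi\|)$. Applying (10) to $g\phi$ yields $\|\phi\|=O(\sqrt m)$. Hence $\tilde{\mathbb E}g=o(m)$ w.h.p., and (ii) follows because $\mathbb E_{\nu_i}f=\mathbb E_\nu f+o(1)$.

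*Proof of (iii).* If all $\nu_i$ are symmetric, both the planted distribution and $\mathcal I$ are invariant under $\xi\mapsto-\xi$. Hence so is $\tilde{\mathbb E}$.

Work modulo null vectors, with the inner product $\tilde{\mathbb E}[fg]$. Let $\mathcal H_j$ consist of the polynomials of degree at most $j$ that are orthogonal to all lower degrees. For $j<D$, multiplication by $e^\top\xi$ maps $\mathcal H_j$ into $\mathcal H_{j-1}\oplus\mathcal H_j\oplus\mathcal H_{j+1}$. The middle component vanishes by parity.

By (12), the distance of a polynomial of degree $j$ from the lower degrees is comparable to the norm of the projection of its top part onto $\mathcal N_j$. On top parts, multiplication by $e^\top\xi$ acts as $\sum_he_h\sigma_h^*$. This operator has norm at most $\sqrt{j+1}\,\|e\|$. It commutes with every $C_i$, so it maps $\mathcal N_j^\perp$ into $\mathcal N_{j+1}^\perp$.

The component $\mathcal H_j\to\mathcal H_{j+1}$ therefore has norm $O(\|e\|)$. The component $\mathcal H_j\to\mathcal H_{j-1}$ is the adjoint of such a map. This proves (iii). □
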